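\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\SetAlgorithmName{Construction}{Construction}{List of Constructions}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Fermat Numbers, Bayesian Agents and (No) Fast Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the binary action model of social learning, each of $n$ Bayesian agents holds at most one private bit about an unknown state, and repeatedly tells her neighbors which state she finds more likely. On a strongly connected network the agents agree, up to indifference, within $n2^n$ rounds. H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian left open whether this bound can be improved. We prove that its base is optimal. There are strongly connected networks in which, with probability $1-O(1/n)$, none of the first $2^{n-O(n/\log n)}$ rounds is unanimous. We also prove exponential worst-case lower bounds for undirected trees, and for undirected networks in which all signals have the same distribution. Our starting point is a prediction vector designed to extract labels from a Log-Loss score. Used as a signal distribution, it lines up exponentially many configurations, which the agents can be made to rule out one at a time.
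\end{abstract}

\section{Introduction}
A basic principle of rational opinion exchange is that honest agents with a common prior cannot disagree forever \citep{aumann,gp}. The principle survives when agents see only their neighbors in a network and announce only their best guess. If the network is strongly connected, the guesses converge to a common one, unless the agents become indifferent \citep{gk,rsv}.

Much less is known about how long this takes. With $n$ agents and one conditionally independent bit per agent, an argument of \citet{geanakoplos} gives a bound of $n2^n$ rounds. \citet[Section~1]{hjmr} record as an open problem whether it can be improved. The bound looks wasteful, since it allows each round to remove just one of the $2^n$ signal configurations from consideration. For comparison, agents who exchange estimates based on Gaussian signals finish in $O(n^2)$ rounds on every connected undirected network \citep{mot}.

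To picture the question, think of a committee that takes a straw poll every day. Each member has seen one piece of evidence and hears the votes of some colleagues. Nobody lies or miscalculates, and no new evidence ever arrives.

\textit{Can such a committee stay divided for nearly as many days as there are combinations of evidence?}

We show that it can, and that this can be the typical outcome. Our main result, Theorem~\ref{thm:main}, gives $2^{n-O(n/\log n)}$ rounds of uninterrupted disagreement with probability $1-O(1/n)$. The largest possible agreement time is therefore $(2-o(1))^n$, both for worst-case signals and in expectation. That construction uses directed edges and unequal signals, but an exponential worst-case delay needs neither. Theorem~\ref{thm:tree} gives $\Omega(2^{n/2})$ rounds on an undirected tree. Theorem~\ref{thm:iid} gives $2^{\Omega(n)}$ rounds on an undirected network in which every signal has the same fixed accuracy.

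The idea comes from an attack on label privacy. \citet{axft} submit the prediction with odds $2^{2^{i}}$ for the $i$-th label of a test set, counting from zero. The likelihood of a labeling is then proportional to $2^x$, where $x$ is the integer that the labels spell in binary, so one Log-Loss score reveals them all. We give odds of this form to private signals. A few independent bits then behave like one geometric variable with exponentially many levels, and we make the agents climb these levels one round at a time.

\subsection{Related Work}
Long dialogues between two agents are classical when their information partitions can be chosen freely. The examples of \citet{gp} and the electronic mail game of \citet{rubinstein} use a chain of overlapping cells that unravels from its end, and our proofs finish with the same mechanism. Our task is to produce an exponentially long chain from $n$ independent bits. The agents who help to build the chain must also be kept from giving it away, although they keep listening and speaking. We know of no earlier superpolynomial lower bound in this model.

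\citet{hjmr,hjmr2} prove that the agents' computations are NP-hard and PSPACE-hard. These results concern the cost of one decision at a polynomially bounded time. We borrow their relays, their use of an auxiliary signal to set a threshold, and their encoding of variables and clauses by agents. \citet{aaronson} shows that \emph{approximate} agreement of beliefs is fast, and Section~\ref{sec:stakes} explains why results of that kind are compatible with ours. The independence of the binary digits of a geometric or exponential variable is an old fact \citep[see][]{marsaglia}.

\subsection{Binary Action Model}
We use the model and the tie-breaking rule of \citet{hjmr}.

\begin{definition}[Binary action model]
A state $\theta\in\{+1,-1\}$ is drawn uniformly. Each agent receives one informative private bit or no signal, and the bits are independent given $\theta$. A \emph{world} is an assignment of values to all the bits. A directed graph specifies whom each agent observes. The \emph{cell} of an agent at time $t=0,1,2,\dots$ is the set $I$ of worlds consistent with her own bit and with the actions, before time $t$, of the agents she observes. Her action at time $t$ is $+$ if $\Pr[I\mid\theta=+1]>\Pr[I\mid\theta=-1]$, and $-$ otherwise.
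\end{definition}

At time $0$, an agent's action reveals her bit, and an agent without a bit says $-$. A network is undirected if observation is always mutual. A round is \emph{unanimous} if all its actions are equal. The \emph{agreement time} $\tau$ is the first time from which every agent's action is constant.

The upper bound $\tau\le n2^n$ is a counting argument. The cells of each agent partition at most $2^n$ worlds, and these $n$ partitions only get finer. If a round refines none of them, then the actions repeat and nothing changes again.

\section{Networks for Slow Agreement using Binary Representations}\label{sec:networks}
Both constructions in this section rest on the following observation. Suppose that bits $z_0,\dots,z_{L-1}$ are independent, and that $z_\ell$ equals $1$ with odds $\lambda^{2^\ell}$. Then $x=\sum_\ell 2^\ell z_\ell$ satisfies
\begin{equation}\label{eq:geo}
\Pr[x]\;\propto\;\lambda^x,\qquad 0\le x<2^L .
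\end{equation}

\subsection{Disagreement using Fermat Numbers}
Let $F_i=2^{2^i}+1$. Construction~\ref{con:tree} applies \eqref{eq:geo} with $\lambda=1/2$ in one state and $\lambda=1/4$ in the other.

\begin{algorithm}[ht]
Alice and Bob are adjacent and have no signals. Each is also adjacent to $m$ leaves, numbered $0,\dots,m-1$. The bit of Alice's $i$-th leaf equals $1$ with probability $1/F_i$ if $\theta=+1$, and $1/F_{i+1}$ if $\theta=-1$. For Bob's leaves, exchange the two states.
\caption{A tree on $n=2m+2$ agents}\label{con:tree}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For $m\ge2$, the undirected tree of Construction~\ref{con:tree} has a world in which $\tau\ge 2^m-1$ and no round before time $2^m-1$ is unanimous.
\end{theorem}
\begin{proof}
Put $X=2^m$, and let $a$ and $b$ be the integers spelled by Alice's and Bob's leaves. By \eqref{eq:geo},
\[
\Pr[a,b\mid\theta=+1]=c\,2^{-a}4^{-b},\qquad \Pr[a,b\mid\theta=-1]=c\,4^{-a}2^{-b},
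\]
with the same constant $c$. At time $1$, Alice knows $a$ and Bob knows $b$. The leaves tell them nothing further, since a leaf's actions are determined by her bit and her neighbor's actions.

We claim, for $0\le s\le X-1$, that Alice says $+$ and Bob says $-$ at all times $1,\dots,s$ if and only if $a,b\ge s$. This is trivial for $s=0$. Suppose that it holds for some $s\le X-2$, and let $a,b\ge s$. At time $s+1$, Alice's cell is $\{a\}\times\{s,\dots,X-1\}$, so her odds on $\theta=+1$ are
\begin{equation}\label{eq:odds}
2^{a-s}\cdot\frac{\sum_{j=0}^{X-s-1}4^{-j}}{\sum_{j=0}^{X-s-1}2^{-j}} .
\end{equation}
The fraction lies strictly between $1/2$ and $1$. Hence she says $+$ exactly when $a\ge s+1$. Symmetrically, Bob says $-$ exactly when $b\ge s+1$. This proves the claim.

Now take $a=X-2$ and $b=X-1$. At time $0$, Alice disagrees with one of her leaves. At times $1,\dots,X-2$ she disagrees with Bob, and at time $X-1$ she changes her action.
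\end{proof}

For instance, when $m=2$, Alice's leaves show a $1$ with probabilities $(1/3,1/5)$ in one state and $(1/5,1/17)$ in the other. In the world $(a,b)=(2,3)$, her odds at times $1,2,3$ are $17/6$, $3/2$ and $5/6$, so she yields at time $3$.

\subsection{Extension to the Optimal Exponent}
The tree spends half of its bits on each of two counters. To reach the base $2$, we use a single counter $x$. Alice learns $x$, and Bob learns a number $y\in\{x,x+1\}$. Only $o(n)$ agents may be spent on conveying $y$, so each of them sends a whole block of its digits over several rounds. We need two tools.

A \emph{relay} is an agent who has no signal and observes exactly one agent.

\begin{lemma}\label{lem:relay}
A relay who observes $v$ says $-$ at time $0$, and at time $t+1$ repeats the action of $v$ at time $t$.
\end{lemma}
\begin{proof}
The cell of $v$ at time $t$ determines her actions up to time $t$. So the relay's cell at time $t+1$ is a disjoint union of time-$t$ cells of $v$, on all of which $v$ acts alike. Sum the inequalities that define this action.
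\end{proof}

A \emph{delay of length $r$} on $v$ is a chain of $r$ relays starting from $v$. Its last relay says $-$ before time $r$, and then repeats $v$ with a lag of $r$ rounds.

The second tool makes Bayes' rule linear. Give each bit $z$ a \emph{base probability} $\pi_z\in(0,1)$ and a \emph{weight} $w_z\ne0$, and set
\[
\Pr[z=1\mid\theta]=\pi_z+\theta\varepsilon w_z\pi_z(1-\pi_z).
\]
Let $\pi$ be the product measure given by the base probabilities. The \emph{score} of $z$ is $w_z(z-\pi_z)$, which has mean zero under $\pi$. Let $W(\omega)$ be the sum of all scores in the world $\omega$, and put
\[
\nu(I)=\sum_{\omega\in I}\pi(\omega)W(\omega).
\]

\begin{lemma}\label{lem:weak}
For all sufficiently small $\varepsilon>0$, every agent whose cell $I$ has $\nu(I)\neq0$ announces the sign of $\nu(I)$. In particular, an agent who knows some bits and nothing else announces the sign of their total score, if it is nonzero.
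\end{lemma}
\begin{proof}
We have $\Pr[\omega\mid\theta]=\pi(\omega)\prod_z(1+\theta\varepsilon w_z(z-\pi_z))$. Thus $\Pr[I\mid\theta=+1]-\Pr[I\mid\theta=-1]=2\varepsilon\nu(I)+O(\varepsilon^2)$, and there are only finitely many sets $I$. In the special case, the scores of the unknown bits average to zero.
\end{proof}

Call a bit \emph{rare} if its base probability is $\kappa=n^{-2}$. A \emph{bias of size $s\ne0$} is a rare bit of weight $-s/\kappa$. Its score is $s$ when it has its usual value $0$, and has the opposite sign otherwise. We identify each bit with the agent who holds it.

Let $m\ge2$, $B=2^m$, $X=B^k$ and $\lambda=2^{-1/X}$. The counter consists of $km$ \emph{data bits}. Bit $\ell$, for $0\le\ell<km$, has base odds $\lambda^{2^\ell}$ and weight $2^{\ell\bmod m}$. The data bits spell an integer $x=\sum_{i<k}x_iB^i$ with digits $0\le x_i<B$. There are also rare \emph{carry bits}: $e_0,\dots,e_{k-1}$ of weight $1$, $f_0,\dots,f_{k-1}$ of weight $1-B$, and $h$ of weight $-H$, where $H\ge2$ is an integer. Define
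\[
y_i=x_i+e_i-(B-1)\sum_{j>i}f_j,\qquad y=\sum_{i<k}y_iB^i,
\]
and consider the following $4k+3$ inequalities, where $0\le i<k$:
\begin{equation}\label{eq:checks}
\begin{gathered}
0\le y_i\le B-1,\qquad 2-B\le e_i-(B-1)f_i\le0,\\
\textstyle\sum_je_j\le1,\qquad 1-H\le\sum_je_j-Hh\le0 .
\end{gathered}
\end{equation}
Each of them bounds an integer-valued form $S=\sum_{z\in Z}w_zz$, for some set $Z$ of bits.

A \emph{tester for $S$ at level $c\in\mathbb Z$} is an agent without a signal who observes the bits of $Z$ and one new bias. This bias has size $\mathbb E_\pi S-\gamma$, where $\gamma\in(c,c+1)$ is chosen to make the size nonzero. When the bias is $0$, these bits have total score $S-\gamma$, whose sign tells whether $S>c$. Construction~\ref{con:main} assembles the network. The constants $H$, $K$, $P$ and $\varepsilon$ are chosen in the proof, in that order.

\begin{algorithm}[ht]
\textbf{Checkers.} For each inequality in \eqref{eq:checks}, add a tester for its form, at the level that decides the inequality.

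\textbf{Clock.} For $r=1,\dots,B-1$, add a bias of size $-1$ with a delay of length $r$.

\textbf{Transmitters.} For each $i<k$, add a tester for $y_i$ at level $0$. She also observes the last relay of every clock delay.

\textbf{Release.} Add a bias of size $K-P$, called the release, with a delay of length $B$.

\textbf{Alice and Bob.} Alice holds a bias of size $P$, and Bob has no signal. Both observe each other, the checkers, the biases of all testers and of the clock, and the last relay of the release. Alice also observes the data bits. Bob also observes the transmitters.

\textbf{Echo.} Put a delay of length $B$ on Alice, and call its last relay the echo. Every tester observes the echo, as does every holder of a bit other than Alice.
\caption{A strongly connected network with one counter}\label{con:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all large $n$, there is a strongly connected network on at most $n$ agents, and a time $T=2^{n-O(n/\log n)}$, such that the following holds with probability at least $1-5/n$ in either state: $\tau\ge T$, and no round before time $T$ is unanimous.
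\end{theorem}
\begin{proof}
Construction~\ref{con:main} has $km+12k+O(B^2)$ agents. Take $m=\lfloor\frac13\log_2n\rfloor$ and the largest $k$ for which this number is at most $n$. Then $X=2^{km}=2^{n-O(n/\log n)}$.

Information flows from Alice to Bob and to the echo, from the echo to all other holders of bits, and from them to all remaining agents. Conversely, every agent has a path to Alice: directly, through a checker, through a transmitter and Bob, or along the release or echo delay. So the network is strongly connected.

\medskip\noindent\emph{Step 1: a chain of worlds.}
Call a world \emph{standard} if all biases are $0$ and \eqref{eq:checks} holds. The inequalities not involving $y_i$ say exactly that $e_i=f_i$ for all $i$ and that $\sum_je_j=h$.

If $h=0$, then $x$ is arbitrary and $y=x$. Call this world $\omega_{2x}$. If $h=1$, then $e_j=f_j=1$ for exactly one $j$. The bounds on the $y_i$ now say that $x_i=B-1$ for $i<j$ and that $x_j<B-1$. So $x\le X-2$, the index $j$ is determined by $x$, and $y=x+1$. Call this world $\omega_{2x+1}$. The standard worlds are thus $\omega_0,\dots,\omega_{2X-2}$, and
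\begin{equation}\label{eq:pairs}
x(\omega_j)=\lfloor j/2\rfloor,\qquad y(\omega_j)=\lceil j/2\rceil .
\end{equation}

\noindent\emph{Step 2: the constants.}
The measure $\pi$ does not depend on $H$, $K$ or $P$. Put $\rho=(\kappa/(1-\kappa))^3$. By \eqref{eq:geo}, there is $c_0>0$ with
\[
\pi(\omega_{2x})=c_0\lambda^x,\qquad \pi(\omega_{2x+1})=c_0\rho\lambda^x .
\]
On standard worlds $W=G+U-Hh$, where $U=\sum_i(x_i+e_i-(B-1)f_i)$ and $G$ is a constant. Alice's bias and the release together contribute $K$ to $G$. So for any $H$ we can choose $K$, independently of $P$, to make $G=H\rho/(\rho+\sqrt\lambda)$. Then $\rho(H-G)=\sqrt\lambda\,G$. Since $U$ does not depend on $H$,
\[
\frac{\nu(\{\omega_j\})}{c_0G}\longrightarrow(-\sqrt\lambda)^j\qquad\text{as }H\to\infty .
\]
Fix $H$ so large that the numbers $\nu(\{\omega_j\})$ have signs $(-1)^j$ and strictly decreasing absolute values.

Next fix $M\ge|K|$ that bounds, in every world, the absolute value of the total score of all bits other than Alice's and the release. Choose $P$ with
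\begin{equation}\label{eq:P}
(P-M)\min_\omega\pi(\omega)>2M .
\end{equation}
In every world in which Alice's bit is $0$, we then have
\begin{equation}\label{eq:W}
|W|\le2M\ \text{ if the release is }0,\qquad W\ge P-M>0\ \text{ if the release is }1 .
\end{equation}
Finally, take $\varepsilon$ small enough for Lemma~\ref{lem:weak}, and so that in both states the law of the world is within total variation distance $1/n$ of $\pi$. By the choice of $H$,
\begin{equation}\label{eq:rule}
\text{an agent whose cell is $\{\omega_j\}$ or $\{\omega_j,\omega_{j+1}\}$ announces the sign of $(-1)^j$.}
\end{equation}

\noindent\emph{Step 3: the rounds up to time $B$.}
The echo says $-$ before time $B$ in every world. So up to time $B$, every holder of a bit other than Alice knows only that bit, and keeps repeating her first action. Let $1\le t\le B$ and suppose that all biases are $0$. At time $t$ a checker knows her form's bits and her bias, and nothing else. Her action therefore tells whether her inequality holds. Transmitter $i$ knows her form's bits, her bias and the first $t-1$ clock bits. Their total score is $y_i-\gamma-(t-1)$ with $0<\gamma<1$, so she says $+$ exactly when $y_i\ge t$.

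The last relay of the release also says $-$ before time $B$ in every world. So up to time $B$, the cells of Alice and Bob are invariant under flipping the release, and its score contributes zero to $\nu$. If Alice's bit is $0$ throughout such a cell $I$, then $\nu(I)\ge(P-M)\pi(I)>0$. Hence, whenever Alice's bit is $0$, she says $+$ at times $0,\dots,B$, and Bob says $+$ at times $1,\dots,B$.

Put $t_0=B+1$. From time $t_0$ on, Alice and Bob know the release, and every tester knows Alice's bit from the echo.

\medskip\noindent\emph{Step 4: the testers reveal nothing more.}
Let $t\ge t_0$, and let $\omega$ be a standard world in which Alice says $+$ at all times before $t$. We claim that every tester says $+$ at time $t$.

Let $\omega'$ be $\omega$ with the release changed to $1$. In $\omega'$, Alice says $+$ forever: up to time $B$ by Step~3, and afterwards by \eqref{eq:W}. Consider all agents other than Alice, Bob, the release and its relays. They observe only one another and Alice, and their bits are the same in $\omega$ and $\omega'$. By induction on time, their observations before time $t$ are the same in both worlds. So a tester's cell $I$ contains $\omega'$. Alice's bit is $0$ throughout $I$, so \eqref{eq:W} and \eqref{eq:P} give
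\[
\nu(I)\ge(P-M)\pi(\omega')-2M>0 .
\]

\noindent\emph{Step 5: the cells of Alice and Bob.}
For $t\ge t_0$, let $D_t$ be the set of standard worlds in which Alice says $+$ and Bob says $-$ at all times $t_0,\dots,t-1$. We claim that in a world of $D_t$, Alice's cell at time $t$ consists of the worlds of $D_t$ with the same $x$, and Bob's consists of those with the same $y$.

Both have seen that all biases are $0$, and the checkers' actions at time $1$ certify \eqref{eq:checks}. Both know their own and each other's past actions. So their cells lie in $D_t$. Moreover, Alice has seen $x$, and Bob has read every $y_i$ from the transmitters.

Conversely, compare two worlds of $D_t$ at times before $t$. Alice and Bob act alike in both, by Step~3 and the definition of $D_t$. Hence so does the echo. Every other holder of a bit observes only the echo, so she acts alike whenever her bit is the same. This covers all the biases, and with them the relays of the release. It also covers the data bits if the two worlds share $x$. By Steps~3 and~4 the checkers act alike, and so do the transmitters if the two worlds share $y$. We have listed everyone whom Alice or Bob observes, so the claim follows.

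\medskip\noindent\emph{Step 6: one world per round.}
We show by induction that $D_{t_0+j}=\{\omega_i:i\ge j\}$. For $j=0$ this is Step~1. Suppose that it holds for some $j\le 2X-2$. By Step~5 and \eqref{eq:pairs}, the cells of Alice and Bob in this set at time $t_0+j$ are singletons or consecutive pairs. Each of Alice's cells starts at an even index, except for $\{\omega_j\}$ when $j$ is odd. Each of Bob's starts at an odd index, except for $\{\omega_j\}$ when $j$ is even. By \eqref{eq:rule}, Alice says $+$ and Bob says $-$ in every $\omega_i$ with $i>j$, while in $\omega_j$ one of them deviates. This completes the induction.

Thus in $\omega_j$, for $j\ge1$, Alice and Bob disagree at times $t_0,\dots,t_0+j-1$, and one of them changes action at time $t_0+j$. At times $0,\dots,B$, Alice says $+$ and the last relay of the release says $-$. So no round before time $t_0+j$ is unanimous.

Under $\pi$, all rare bits are $0$ with probability at least $1-n\kappa=1-1/n$, and then the world is $\omega_{2x}$. Since $\lambda^X=1/2$, each value of $x$ has probability at most $2/X$. So $x\ge X/n$ with probability at least $1-3/n$ for large $n$. Passing from $\pi$ to the true law costs at most $1/n$, and the theorem follows with $T=\lfloor 2X/n\rfloor$.
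\end{proof}

To illustrate the chain, let $B=4$, $k=2$ and $x=7$, with digits $(x_0,x_1)=(3,1)$. In $\omega_{14}$ no carry bit is set, and Bob reads $y=7$. Alice cannot exclude $\omega_{15}$, in which $e_1=f_1=h=1$ and Bob reads $(y_0,y_1)=(0,2)$, that is, $y=8$. Bob cannot exclude $\omega_{13}$, in which $x=6$. He yields only after Alice has failed to yield at time $t_0+13$.

\section{Adapting to Identical Signals}\label{sec:iid}
Does slow agreement depend on finely tuned signals? We now give every agent the same kind of signal and make every edge undirected. The binary representation can no longer be stored in the odds, so we store it in a circuit that the network verifies.

\begin{theorem}\label{thm:iid}
Let every agent's signal lie in $\{+1,-1\}$ and equal $\theta$ with a fixed probability $p\in(1/2,1)$. There is $c=c(p)>0$ such that, for all large $n$, some connected undirected network on at most $n$ agents has a world with the following property. At some time $t\ge2^{cn}$, an agent changes her action and the round is not unanimous.
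\end{theorem}
\begin{proof}
Put $q=1-p$ and $X=2^m$, where $m\ge3$. Take a Boolean circuit with $O(m)$ AND, OR and NOT gates of fan-in at most two. Its inputs are $a,b\in\{0,\dots,X-1\}$ and $r\in\{0,1,2,3\}$, written in binary, and it has two output wires. The wire \textsf{diff} is true when $a\ne b$. The wire \textsf{ok} is true when
\[
\big(|a-b|=1\text{ and }r\le1\big)\quad\text{or}\quad\big(a=b\text{ and }r\le2\big).
\]
Correct evaluation of all gates is expressed in the usual way by $O(m)$ clauses, each with two or three literals on distinct wires.

\medskip\noindent\emph{The network.}
For each wire, add one agent for each of its two literals, with the signal $+1$ standing for true. Add one \emph{spare} agent. We impose the following conditions. Every clause holds, the two literals of each wire are opposite, and the spare is opposite to the negative literal of \textsf{diff}. Being opposite is a pair of conditions: at least one of the two signals is $+1$, and at least one is $-1$.

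Add Alice, Bob and a \emph{helper}, mutually adjacent, with prescribed signals $+1$, $-1$ and $+1$. For each condition add a checker, adjacent to Alice, Bob and the agents in that condition. If the condition has three literals, join the checker to the helper too. Prescribe the signal $+1$ to a checker who looks for a $+1$, and $-1$ to one who looks for a $-1$.

At time $1$, every agent announces the majority of the signals in her closed neighborhood. The prescribed signals in a checker's closed neighborhood sum to $+1$ or $-1$ for a condition on two agents, and to $+2$ for a condition on three. Her action at time $1$ therefore tells whether her condition holds.

Join Alice to both literals of each input wire of $a$, and Bob to those of $b$. Join both to the positive literal of \textsf{ok}. The $n_0=O(m)$ agents so far form the \emph{core}. Finally, add a \emph{crowd} of $w$ agents, each adjacent only to Alice and Bob. Here $w\in\{Cn_0,Cn_0+1\}$ for a large integer $C=C(p)$. Choose the parity of $w$, and prescribe the crowd's signals, so that all prescribed signals sum to zero. The network is connected and has $O_p(m)$ agents.

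Call a world \emph{standard} if all prescribed signals occur, all conditions hold, and \textsf{ok} is true. Standard worlds correspond bijectively to the triples $(a,b,r)$ accepted by \textsf{ok}. In such a world the sum of all signals equals the spare's signal, which is $+1$ if $a\ne b$ and $-1$ if $a=b$. The difference $\Pr[\omega\mid\theta=+1]-\Pr[\omega\mid\theta=-1]$ is an odd, strictly increasing function of this sum. So an agent whose cell contains only standard worlds says $+$ exactly when more of them have $a\ne b$ than $a=b$.

For $t\ge2$, let $D_t$ be the set of standard worlds in which Alice and Bob both say $+$ at times $1,\dots,t-1$. In a standard world, the signals in the closed neighborhood of each of them sum to $+1$. So $D_2$ contains every standard world.

\medskip\noindent\emph{The checkers reveal nothing more.}
We claim that in a world $\omega\in D_t$, every checker says $+$ at time $t$. Let $E$ be the set of worlds that agree with $\omega$ on the core, and in which the crowd's signals sum to more than $n_0$. In these worlds, Alice and Bob say $+$ at all times from $1$ on, since they know that the total sum is positive. The rest of the core has no neighbors in the crowd, so its observations before time $t$ are the same as in $\omega$. A checker's cell $I$ therefore contains $E$. For large $C$, Chebyshev's inequality gives
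\[
\Pr[I\mid\theta=+1]\ge q^{n_0}/2 .
\]
On the other hand, throughout $I$ Alice says $+$ at time $1$, and this action is the majority of more than $w$ signals. By Hoeffding's inequality,
\[
\Pr[I\mid\theta=-1]\le e^{-(p-q)^2w/2}.
\]
For large $C$ the second bound is smaller than the first, which proves the claim.

\medskip\noindent\emph{The cells of Alice and Bob.}
Fix a world of $D_t$. At time $t$, Alice has seen all prescribed signals, the checkers' verdicts, \textsf{ok}, $a$ and Bob's actions. So her cell contains only worlds of $D_t$ with the same $a$.

Conversely, before time $t$, Alice, Bob and the checkers act alike in all worlds of $D_t$. Every other agent is adjacent only to these agents, so within $D_t$ her actions before time $t$ depend only on her own signal. Hence Alice's cell is exactly the set of worlds of $D_t$ with the same $a$. Likewise, Bob's cell is the set of those with the same $b$.

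\medskip\noindent\emph{One level per round.}
We show, for $0\le s\le X/2-2$, that $D_{s+2}$ consists of the standard worlds with $a,b\in[s,X-1-s]$. This holds for $s=0$. Assume it for $s$, and consider Alice at time $s+2$. Her cell has three worlds with $b=a$. It has four worlds with $b\ne a$ if $a$ is interior to the interval, and two if $a$ is an endpoint. So she says $+$ exactly when $a$ is interior. The same holds for Bob and $b$, which gives the induction step.

In a standard world with $a=b=X/2-2$, Alice thus says $+$ at times $1,\dots,X/2-1$. At time $X/2$ she says $-$, while the checkers still say $+$. Taking $m$ to be a small enough constant multiple of $n$ finishes the proof.
\end{proof}

\section{Stakes of a Long Disagreement}\label{sec:stakes}
Our lower bounds coexist with fast approximate agreement because a long dispute must be improbable or nearly costless. This follows from the imitation principle of \citet{gk} and \citet{rsv}. Let $u$ and $v$ observe each other. Write $A_u(t)$ for the action of $u$, $\mu_u(t)$ for her posterior probability that $\theta=+1$, and $p_u(t)=\Pr[A_u(t)=\theta]$. Since $u$ knows $A_v(t)$ at time $t+1$,
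\[
p_u(t+1)-p_v(t)=\mathbb E\Big[\,|2\mu_u(t+1)-1|\cdot\mathbf 1\{A_u(t+1)\ne A_v(t)\}\Big].
\]
Add the same identity with $u$ and $v$ exchanged, and sum over $t$. The left side telescopes to at most $1$, so the expectations on the right have sum at most $1$.

Section~\ref{sec:networks} realizes both extremes. In Theorem~\ref{thm:tree} the long dispute is very unlikely, but \eqref{eq:odds} shows that for most of its length the two agents are almost certain of opposite states. In Theorem~\ref{thm:main} the dispute is almost certain to occur, and both beliefs stay very close to $1/2$. They lie strictly on opposite sides of $1/2$, so the delay is not caused by indifference.

\section{Conclusion and Future Work}
We have shown that the largest agreement time of $n$ Bayesian agents with binary signals and binary actions is $(2-o(1))^n$, and that this delay can occur with probability tending to one. Worst-case agreement remains exponentially slow on trees, and on undirected networks with identical signals.

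Our bounds leave a factor of $2^{O(n/\log n)}$ undetermined. For undirected networks they place the base between $\sqrt2$ and $2$, and we do not know whether $\sqrt2$ is the right base for trees.

The slow worlds of Theorem~\ref{thm:iid} are exponentially unlikely, so it remains to decide whether identical signals force a polynomial \emph{expected} agreement time. One may also ask what happens when agents announce their exact beliefs. Our way of keeping the checkers uninformative uses the coarseness of binary actions, and does not carry over to that model.

\end{document}
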